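# Parameter-Free Minimax Regret for Piecewise Stationary Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning in an environment that switches, at unknown times, through $K_T$ communicating Markov decision processes (MDPs) with $O$ states, $A$ actions and diameters $D_\ell\le D$. Alami, Mahfoud and Moulines (2023) bound the regret by $\widetilde{\mathcal O}(DO\sqrt{AK_TT})$ plus detection delays that diverge as consecutive transition kernels approach each other. We give a polynomial-time algorithm, `R-CHASE`, whose regret is, with high probability,
$$\widetilde{\mathcal O}\Big(\sqrt{OAT\textstyle\sum_\ell D_\ell}\Big)\le \widetilde{\mathcal O}\big(\sqrt{DOAK_TT}\big).$$
The algorithm knows neither the number of changes nor any bound on the diameters. The bound has no additive term and requires nothing of the size or spacing of the changes. It matches the minimax lower bound in every parameter, up to logarithmic factors.

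## 1 Introduction

An agent controlling an unknown MDP must learn the effects of its actions while it collects rewards. When the MDP changes abruptly, the agent must also notice that its knowledge is out of date. A change may improve an action that the agent abandoned long ago, so noticing it requires repeated exploration. Without resets, one exploratory move can cost as much as the diameter. The right amount of exploration therefore depends on two unknowns: the number of changes and the diameters.

Alami, Mahfoud and Moulines (2023) restart `UCRL2` with a Bayesian change-point detector. Their main theorem gives regret $34DO\sqrt{ATK_T\log(T/\delta)}$ plus the sum of the detection delays. They evaluate this sum asymptotically as $\mathcal O(K_T\log(K_T/\delta)/\min_\ell\mathrm{KL}_\ell)$, where $\mathrm{KL}_\ell$ is the divergence between consecutive kernels. The strongest bound we know without such a term is the $\widetilde{\mathcal O}(DO\sqrt{AK_TT})$ of Wei and Luo (2021), which needs $D$ or $K_T$ as input.

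**Key Contributions:**

1. We prove the minimax rate $\widetilde{\mathcal O}(\sqrt{OAT\sum_\ell D_\ell})$ (Theorem 5). Up to logarithms, it improves both bounds above by a factor of at least $\sqrt{DO}$, and it has no delay term.
2. We attain this rate with $K_T$ and the diameters all unknown. In that regime the guarantee of Wei and Luo carries an additional $T^{3/4}$.
3. We remove the usual additive $O^2A$ term from the analysis of the base learner (Theorem 2). To our knowledge, the resulting bound $\widetilde{\mathcal O}(\sqrt{DOAT})$ for *every* $T$ is new even for a stationary MDP.

## 2 Related work

### 2.1 Stationary MDPs

Jaksch et al. (2010) prove the bound $\widetilde{\mathcal O}(DO\sqrt{AT})$ for `UCRL2` and the lower bound $\Omega(\sqrt{DOAT})$. Zhang and Ji (2019) and Boone and Zhang (2024) reach $\widetilde{\mathcal O}(\sqrt{HOAT})$ for very large $T$, where $H\le D$ is the span of the optimal bias. Zamir et al. (2026) reduce the additive term to $HO^2A$ when $H$ is known and to $H^2O^3A$ when it is not. Over MDPs of diameter $D$, these bounds reach the minimax rate only for $T\gtrsim DO^3A$ at best. Zhang et al. (2024) eliminate such terms for episodic MDPs with a separate kernel at each stage, using the independence between stages.

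Our base learner is built from known parts. It backs up only the current state-action pair, in the manner of real-time dynamic programming (Barto et al., 1995; Efroni et al., 2019). Its bonus of order $1/N$, and the quadratic correction that justifies it, follow Lee and Oh (2025). Like Zhang et al. (2024), we use doubling sample sizes and concentrate over all pairs jointly. The new part is the multi-scale argument of Appendix B.2.

### 2.2 Non-stationary MDPs

With $K_T$ known, scheduled restarts (Jaksch et al., 2010) and sliding windows (Gajane et al., 2018) give regret of order $K_T^{1/3}T^{2/3}$. Cheung et al. (2020) treat variation budgets. Mao et al. (2020) derive the lower bound $\Omega(\sqrt{DOAK_TT})$ by concatenating hard instances.

The `MASTER` reduction of Wei and Luo (2021) is the closest work. We take from it the priority of short runs over long ones, and the use of separate tests for rewards that are too low and too high. Gerogiannis et al. (2026) report a conditioning error in its scheduling analysis. None of our proofs relies on that analysis.

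### 2.3 Change-point detection and restarts

The detector of Alami et al. (2023) extends that of Alami, Maillard and Féraud (2020), and its delay depends on the size of the change. Gerogiannis et al. (2026) obtain optimal rates for *episodic* MDPs by detection, under reachability and change-point separation assumptions. Randomized re-exploration at many scales, which avoids such assumptions in bandits, is due to Auer et al. (2019) and Chen et al. (2019). Our sequence of diameter guesses is a variant of the universal restart schedule of Luby et al. (1993).

## 3 Problem Formulation

The state set $\mathsf O$ and the action set $\mathsf A$ have sizes $O$ and $A$. An MDP assigns to each pair $x=(o,a)$ a joint law for a reward in $[0,1]$ and a next state. We write $\bar r(x)$ for the mean reward and $P_x$ for the law of the next state.

**Switching-MDP Problem.** Change-points $1=c_0<\dots<c_{K_T}=T+1$ divide time into segments $I_\ell=[c_\ell,c_{\ell+1})$. During $I_\ell$ the environment is the MDP $M_\ell$. The state is never reset.

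**Exogeneity.** The change-points and the MDPs are arbitrary but fixed in advance. The agent may randomize. It knows only $O$, $A$, $T$ and a confidence level $\delta\in(0,1]$.

**Diameter and Gain.** The diameter $D_\ell$ is the maximum, over ordered pairs of states, of the minimal expected travel time in $M_\ell$. We assume it is finite, and take $D_\ell=1$ if $O=1$. Put $D=\max_\ell D_\ell$ and $D_\Sigma=\sum_\ell D_\ell$.

Let $\rho_\ell$ be the optimal average reward. The optimality equation has a solution $h$ of span at most $D_\ell$ (Puterman, 1994; Bartlett and Tewari, 2009). In terms of $w_\ell=\max h-h$, it reads
$$\bar r(o,a)-\rho_\ell\le P_{o,a}w_\ell-w_\ell(o),\quad\text{with equality for some $a$ at each $o$.}\tag{1}$$
Here $\min w_\ell=0$, and $H_\ell:=\max\{1,\max w_\ell\}\le D_\ell$.

**Regret.** With $\rho^\star(t)=\rho_\ell$ for $t\in I_\ell$, the regret is
$$\mathfrak R(T)=\sum_{t=1}^T(\rho^\star(t)-r_t).$$
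Alami et al. use $\mathbb E[r_t]$ in place of $r_t$. Our bound covers that version by taking $\delta=1/T$.

**Notations.** Let $L$ be the least power of two that is at least $16\log_2(4OAT/\delta)$. Let $\eta_0=2^{-\lceil\log_2T\rceil}$, and let $\lfloor\cdot\rfloor_{\eta_0}$ round down to a multiple of $\eta_0$. Let $\bar D_\ell$ be the least power of two that is at least $9D_\ell$. The symbol $\lesssim$ hides an absolute constant.

## 4 Random Audits as a Remedy to Non-stationarity

We first design a learner that either earns a prescribed reward rate or gives up. We then turn it into a change-point test and state the guarantees of that test. Finally we assemble the strategy. Proofs are in the appendices.

### 4.1 Chasing a target gain

> **Algorithm 1: `CHASE`$(g,R,\epsilon)$**
>
> *Input:* a target $g\in[-1,4]$, a power of two $R\in[1,T]$, and an accuracy $\epsilon\in(0,1]$.
>
> Set $\beta=41RL/\epsilon$ and $Q\equiv0$. Throughout, $W(o)=\min_aQ(o,a)$. When given a step in state $o$:
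>
> 1. Play $a\in\arg\min Q(o,\cdot)$ and store the outcome under $x=(o,a)$.
> 2. Let $N$ be the largest power of two not exceeding the number of outcomes stored under $x$. Form the empirical mean $\hat r_{x,N}$ and kernel $\hat P_{x,N}$ of the first $N$ of them.
> 3. Set $Q(x)\leftarrow\max\{Q(x),\ \lfloor g-\hat r_{x,N}+\hat P_{x,N}W-\beta/N\rfloor_{\eta_0}\}$.
> 4. If now $\max W>R$, stop with an *overflow*. Otherwise, if $\min W>0$, stop as *refuted*.

A run of Algorithm 1 is called a *chase*. An *interruption* is a gap between two consecutive steps of a chase, during which other routines act. The chase ignores their observations and resumes from the state they leave. The owner of a step is always decided before that step.

The next two results concern a chase whose first step is at a stopping time in $I_\ell$ and whose parameters are determined by the past. Probabilities are conditional on that past.

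**Lemma 1 (Valid stopping).** With probability at least $1-e^{-L/2}$, the following hold during $I_\ell$.

- (a) If $g+\epsilon\le\rho_\ell$, the chase is not refuted.
- (b) If $R\ge9D_\ell$, the chase does not overflow.

**Theorem 2 (Cumulative shortfall).** There is an absolute constant $\gamma_0\ge1$ such that, with probability at least $1-e^{-L/2}$,
$$\sum_{\text{first $n$ steps of the chase}}(g-r_t)\le\epsilon n+\frac{\gamma_0L^7OAR}{\epsilon}$$
for every $n$ such that these steps lie in $I_\ell$ and include at most $L^2/\epsilon$ interruptions.

**Discussion (Role of the additive term).** Theorem 2 assumes no relation between $g$ and $\rho_\ell$, or between $R$ and $D_\ell$. It has no $O^2A$ term, and this matters even for large $T$. Detection uses many short chases, so any start-up cost enters the leading term of the regret.

### 4.2 Audits and the restart procedure

Let $\Gamma$ be the least power of two that is at least $\gamma_0L^7OA$, and let $C=2^{10}L^2\Gamma$.

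The time between two restarts is an *epoch*. It has a diameter guess $R$, which is a power of two in $[1,T]$. An epoch consists of *phases* with accuracies $\alpha=1,\frac12,\frac14,\dots$ and planned lengths $B=4LCR/\alpha^2$. Each phase has a reference gain $g\in[0,1]$.

**Definition (Schedule).** A *type* is a pair $(R',\epsilon)$ of powers of two with $1\le R'\le R$ and $\alpha\le\epsilon\le1$. Its parameters are
$$d=\frac{CR'}{\epsilon^2},\qquad b=2L\Gamma R',\qquad q=\frac{\epsilon d}{\alpha B}=\frac1{4L}\cdot\frac{R'}R\cdot\frac\alpha\epsilon .$$
For each type, divide the planned phase into consecutive *slots* of length $d$, and *mark* each slot independently with probability $q$.

Order the types by increasing $d$, breaking ties by $R'$. All lengths are powers of two, so a slot of an earlier type that meets a given slot lies inside it. A marked slot is *kept* if the marked slots of earlier types inside it

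- (i) avoid its first $b$ steps,
- (ii) cover at most half of it, and
- (iii) number at most $1/\epsilon$.

**Definition (Audit).** The audit of a kept slot of type $(R',\epsilon)$ has two stages.

1. For the first $b$ steps, run `CHASE`$(4,R',1)$, starting a fresh copy whenever one stops. If fewer than $2L$ copies have been refuted after these steps, the audit ends as *inconclusive*.
2. Otherwise run a fresh `CHASE`$(g+3\epsilon,R',\epsilon)$. The audit *passes* if this chase is refuted, and is *inconclusive* if it overflows. If the chase has not stopped when the slot ends, the audit raises an *alarm*.

> **Algorithm 2: One epoch with guess $R$**
>
> Set $g=1$. For $\alpha=1,\frac12,\frac14,\dots$, run a phase as follows.
>
> 1. Draw the schedule. An audit starts at the first step of each kept slot.
> 2. Give each step to the unfinished audit of earliest type. If there is none, give it to the *main learner*. The main learner runs `CHASE`$(g-i\alpha,R,\alpha)$ for $i=1,2,\dots$, moving to the next $i$ whenever a chase stops.
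> 3. **Restart**, ending the epoch, as soon as one of the following occurs:
>    - an audit raises an alarm;
>    - an audit with $R'=R$ is inconclusive;
>    - the sum of $g-r_t$ over the phase so far exceeds $16\alpha B$.
> 4. If the phase is completed with average reward $\hat\rho$, discard all chases and set $g\leftarrow\min\{1,\hat\rho+4\alpha\}$.

A chase with a nonpositive target keeps $Q\equiv0$ and never stops. Hence every target used lies in $[-1,4]$.

**Discussion (Purpose of the first stage).** In an MDP of large diameter, a run of high rewards may be luck. The first stage rules this out by visiting every state many times, which certifies that the bias span is small. An audit with small $R'$ can then be trusted whatever the true diameter is. A segment of small diameter can thus be checked quickly even when the guess $R$ is large.

### 4.3 Performance Guarantees for the restart procedure

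The next two theorems hold together, for all epochs, on one event of probability at least $1-\delta$.

#### 4.3.1 Controlled False Alarms

**Theorem 3.** An epoch that starts in $I_\ell$ with $R\ge9D_\ell$ triggers no restart during $I_\ell$.

#### 4.3.2 Cost of Delayed Detection

**Theorem 4.** For any guess $R$ and any phase, the set $\mathcal P$ of steps actually played in the phase satisfies
$$\sum_{t\in\mathcal P}(\rho^\star(t)-g)\le L^3\alpha B+12\sum_\ell\sqrt{C\min\{R,\bar D_\ell\}\,|\mathcal P\cap I_\ell|}.$$

### 4.4 The `R-CHASE` Strategy

`R-CHASE` runs Algorithm 2 repeatedly until time $T$. The guess $R_j$ of epoch $j$ is the largest power of two dividing $j$:
$$1,2,1,4,1,2,1,8,\dots$$
Each step performs one Bellman backup, and the total running time is polynomial.

**Theorem 5 (Finite-time regret upper bound).** For every switching-MDP problem, with probability at least $1-\delta$, `R-CHASE` satisfies
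$$\mathfrak R(T)\lesssim L^{17/2}\sqrt{OAT\sum_{\ell=0}^{K_T-1}D_\ell}.$$

Since $D_\Sigma\le DK_T$, we obtain the following.

**Corollary 6.** The regret is $\widetilde{\mathcal O}(\sqrt{DOAK_TT})$. In a stationary MDP it is $\widetilde{\mathcal O}(\sqrt{DOAT})$ for every $T$.

**Discussion (Choice of the guesses).** A restart may mean that the MDP has changed or that the guess was too small. The strategy never needs to decide which. A sufficient guess appears at least once in every $\bar D_\ell$ epochs, while the average guess is only logarithmic.

**Discussion (Optimality of the upper bound).** The concatenation argument of Mao et al. (2020), with unequal segment lengths, shows that Theorem 5 is tight for each sequence of diameters.

**Proposition 7.** Let $O,A\ge10$, let $D_\ell\ge20\log_AO$ be integers, and let $T\ge OAD_\Sigma$. For every algorithm there is a switching-MDP problem with diameters at most $D_\ell$ on which $\mathbb E\,\mathfrak R(T)\ge0.01\sqrt{OATD_\Sigma}$.

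In the stationary case, for large $T$, the diameter can be replaced by the bias span without prior knowledge. One change is enough to make this impossible. The example below is in the spirit of the stationary lower bound of Zamir et al. (2026).

**Proposition 8.** For each $D\ge1$ there are MDPs $M,M'$ with $O=A=2$ and bias spans $1/2$ and $D$ that have the following property. Let $T$ be even and $D\le X\le T/16$. Any algorithm with expected regret at most $X$ on $M$ has expected regret at least $DT/(128X)$ on some problem that switches once, from $M$ to $M'$.

Thus regret $\widetilde{\mathcal O}(\sqrt T)$ on $M$ forces regret $\widetilde\Omega(D\sqrt T)$ on a problem whose spans sum to $D+1/2$.

## 5 Discussion & Concluding Remarks

Theorem 5 and Proposition 7 determine the minimax regret of switching MDPs up to logarithmic factors. They also show that ignorance of the number of changes and of the diameters costs at most such factors.

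**Limitations and Future Work:** The constants and the power of the logarithm are much larger than those of Alami et al. The improvement concerns the polynomial dependence and the assumptions, and we make no claim about practical performance. The analysis requires the changes to be fixed in advance, and it does not treat gradual drift.

## Appendix A. Framework and useful lemmas

Inside a single segment we write $\rho,w,H$ for $\rho_\ell,w_\ell,H_\ell$. We write $\mathbb V_x(f)$ for the variance of $f$ under $P_x$. The definition of $L$ gives
$$L\ge32,\qquad \log_2(4T)\le L/16,\qquad \max\{L,(4OAT/\delta)^4\}\le e^{L/4}.$$

We use the following form of Freedman's (1975) inequality. Let $\xi_t$ be martingale differences, and let $\lambda>0$ satisfy $\lambda|\xi_t|\le1$. With probability at least $1-e^{-z}$,
$$\sum_{t\le n}\xi_t\le\lambda\sum_{t\le n}\mathbb E[\xi_t^2\mid\text{past}]+\frac z\lambda\qquad\text{for all }n.\tag{2}$$
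This follows from $e^u\le1+u+u^2$ for $u\le1$ and the maximal inequality for nonnegative supermartingales.

When analyzing one chase, we number its own steps in the segment as $t=1,2,\dots$. Step $t$ has state $o_t$, pair $x_t$, reward $r_t$ and next state $y_t$. Thus $o_{t+1}=y_t$ except at interruptions.

We may assume that its $i$-th play of $x$ returns the entry $(r_{x,i},y_{x,i})$ of a table of independent samples from $M_\ell$. Then $\hat r_{x,N}$ and $\hat P_{x,N}$ are defined for every power of two $N\le T$, whether or not the chase reaches that count.

**Lemma 9 (Rewards above the gain).** Consider a sequence of steps in one segment, each selected on the basis of the past, and fix $\epsilon\in(0,1]$ at its start. With probability at least $1-e^{-L/2}$, for all $n$,
$$\sum_{t\le n}(r_t-\rho)\le\epsilon n+20HL/\epsilon+2Hm,$$
where $m$ is the number of interruptions among the first $n$ steps.

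*Proof.* Let $\lambda=\epsilon/(4H)$ and $v=w+\lambda w^2$. Then $0\le v\le2H$ and $\mathbb V_x(v)\le4\mathbb V_x(w)$. For $x=(o,a)$, (1) gives
$$P_xv-v(o)=(1+2\lambda w(o))(P_xw-w(o))+\lambda P_x(w-w(o))^2\ge\bar r(x)-\rho-\tfrac\epsilon2+\tfrac\lambda4\mathbb V_x(v).$$
By (2) with $z=L$, outside an event of probability $2e^{-L}$,
$$\sum_t(P_{x_t}v-v(y_t))\le\tfrac\lambda4\sum_t\mathbb V_{x_t}(v)+\tfrac{16HL}\epsilon,\qquad \sum_t(r_t-\bar r(x_t))\le\tfrac{\epsilon n}4+\tfrac L\epsilon .$$
Telescoping gives $\sum_t(v(y_t)-v(o_t))\le2H(m+1)$. Combining these bounds proves the lemma. ∎

A *tour* is a time interval in which the agent acts in every state.

**Lemma 10 (Tours bound the span).** For any algorithm, with probability at least $1-e^{-L/2}$, the following holds for all $\ell$. Every interval $J\subseteq I_\ell$ that contains $2L$ disjoint tours has $|J|\ge H_\ell/3$.

*Proof.* Fix the first time of $J$, which also fixes $\ell$. We may assume $H>1$. The process $X_t=H-w(o_t)$ is nonnegative, and by (1) its drift in $I_\ell$ is at most $1$. By optional stopping, from $X=0$ it reaches $H$ within $H/3$ steps, and within $I_\ell$, with conditional probability at most $1/3$.

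Every tour visits both $X=0$ and $X=H$. So $J$ contains the first $L$ successive passages from $0$ to $H$ after its start. If $|J|<H/3$, each of them takes at most $H/3$ steps, which has probability at most $3^{-L}$. A union bound over the $T$ starting times finishes the proof. ∎

## Appendix B. Control of a single chase

Let $Q_t,W_t$ be the values just before step $t$. Let $N_t$ and $\hat r_t$ be the sample size and the reward estimate used at that step. Both $Q_t$ and $W_t$ are nondecreasing in $t$. If step $t$ is taken, then $0\le W_t\le R$, $\min W_t=0$ and $Q_{t+1}\le R+4$.

### B.1 Proof of Lemma 1

**Step 1: A concave transform.** Let $\lambda=\epsilon/(40R)$. For $z\ge0$, put $\bar z=\min\{z,1/(2\lambda)\}$ and $\psi(z)=\bar z-\lambda\bar z^2$. The map $\psi$ is nondecreasing and 1-Lipschitz, with $\psi(0)=0$ and $\psi(2R)\ge R$.

For $z_0\le2R$ we have $\psi'(z_0)\in[1-\epsilon/10,1]$. Expanding the quadratic around $z_0$ gives
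$$\psi(z)\le\psi(z_0)+\psi'(z_0)(z-z_0)-\lambda(\psi(z)-\psi(z_0))^2.\tag{3}$$

**Step 2: A barrier for $W$.** Fix a function $v\ge0$ and a set $\mathsf U\subseteq\mathsf O$. Suppose that each $o\in\mathsf U$ has a pair $x=(o,a)$ with
$$P_xv-v(o)\le\bar r(x)-g-\epsilon .$$
Put $u=\psi(v)$. We claim that, with probability at least $1-2OLe^{-L}$, we have $W_t\le u$ whenever $W_t\le R$ and $W_t$ vanishes outside $\mathsf U$.

Take $o\in\mathsf U$ with $v(o)\le2R$, and its pair $x$. Since $|\bar r(x)-g-\epsilon|\le5$, (3) gives
$$P_xu+\lambda\mathbb V_x(u)\le u(o)+\bar r(x)-g-\epsilon/2.$$
As $0\le u\le1/(4\lambda)$, (2) applies. With the stated probability, for all these pairs and all $N$,
$$(\hat P_{x,N}-P_x)u\le\lambda\mathbb V_x(u)+\frac{40RL}{\epsilon N},\qquad\bar r(x)-\hat r_{x,N}\le\frac\epsilon4+\frac L{\epsilon N}.$$
Therefore $g-\hat r_{x,N}+\hat P_{x,N}u-\beta/N\le u(o)$.

We now induct on $t$. By monotonicity, the two conditions on $W_t$ also hold at all earlier times. For $o$ as above, every earlier update of $Q(x)$ used a function $W\le u$, so $W_t(o)\le Q_t(x)\le u(o)$. If $v(o)>2R$, then $W_t(o)\le R\le u(o)$. Outside $\mathsf U$ we have $W_t=0$. This proves the claim.

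**Step 3: Two choices of barrier.** For (a), take $v=w$ and $\mathsf U=\mathsf O$, which (1) permits. Unless the chase overflows, $W$ stays zero at a zero of $w$. So the chase is not refuted.

For (b), and for each state $o^\circ$, take $\mathsf U=\mathsf O\setminus\{o^\circ\}$ and let $v$ be five times the minimal expected hitting time of $o^\circ$. An optimal action has $P_xv-v(o)=-5\le\bar r(x)-g-\epsilon$. If step $t$ is taken, then $W_t(o^\circ)=0$ for some $o^\circ$, and the claim gives $W_t\le5D_\ell$. Hence $W_{t+1}\le4+5D_\ell\le R$.

A union bound over these $O+1$ barriers completes the proof. ∎

### B.2 Proof of Theorem 2

The difficulty is that $W_t$ depends on the samples that define $\hat P$. A union bound over all functions, taken separately for each pair, would cost an extra factor $O$. We instead split the whole monotone path $(W_t)$ by time scale and by height. The pieces at height $\eta$ have at most $OR/\eta$ nonzero entries, and we show that their variance per step is of order $\eta$. These two factors balance at every height.

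Let $\theta=\epsilon/(\gamma_1L^3)$, where the absolute constant $\gamma_1\ge1$ is chosen at the end. Constants hidden by $\lesssim$ in this proof do not depend on $\gamma_1$. Write $\mathbb V_t=\mathbb V_{x_t}$.

**Step 1: Layers.** Let $\eta$ range over $\{\eta_0,2\eta_0,4\eta_0,\dots,R\}$, and define
$$\sigma_\eta(z)=\min\{\eta,(z-\eta+\eta_0)_+\},\qquad\phi_\eta(z)=\frac1\eta\int_0^z\sigma_\eta(s)\,ds .$$
Let $\Phi$ consist of the identity and all the $\phi_\eta$. Each $\phi\in\Phi$ is nondecreasing and 1-Lipschitz, with $\phi(0)=0$.

Put $\phi^{[\eta]}(z)=\phi(\eta-\eta_0+z)-\phi(\eta-\eta_0)$. The intervals $[\eta-\eta_0,2\eta-\eta_0]$ tile $[0,2R-\eta_0]$, so
$$\phi(z)=\sum_\eta\phi^{[\eta]}(\sigma_\eta(z))\qquad(0\le z\le R).\tag{4}$$

For $0\le k\le\lceil\log_2T\rceil$, the *$k$-blocks* are the intervals $(2^k(i-1),2^ki]$. Let $\mathcal F_{k,\eta}$ be the set of sequences $(f_t)_{t\le T}$ of functions $f_t:\mathsf O\to[0,\eta]\cap\eta_0\mathbb Z$ that are constant on each $k$-block and are nonzero on at most $OR/\eta$ pairs (block, state). Then
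$$|\mathcal F_{k,\eta}|\le(1+2OT^3)^{OR/\eta}\le e^{LOR/\eta}.$$
Each of the indices $k,\eta,N$ takes at most $L$ values.

**Step 2: Uniform concentration.** With probability at least $1-e^{-L/2}$, the following hold for all $k,\eta,N,n$, all $f\in\mathcal F_{k,\eta}$ and all $\phi\in\Phi$:
$$\Big|\sum_{t\le n}\big(P_{x_t}\phi^{[\eta]}(f_t)-\phi^{[\eta]}(f_t(y_t))\big)\Big|\le\frac\theta\eta\sum_{t\le n}\mathbb V_t(f_t)+\frac{3LOR}\theta,\tag{5}$$
$$N\sum_x\max_{t\le T}\Big(|(\hat P_{x,N}-P_x)f_t|-\frac\theta\eta\mathbb V_x(f_t)\Big)_+\le\frac{4LOAR}\theta,\tag{6}$$
$$\sum_{t\le n}(\hat r_t-r_t)\le2\theta n+\frac{2L^2OA}\theta.\tag{7}$$

- For (5), fix $f$ and apply (2) to both signs, with $\lambda=\theta/\eta$ and $z=3LOR/\eta$. A 1-Lipschitz map does not increase variance.
- For (6), fix $f$ and choose for each $x$ a time $t(x)$ and a sign $\varsigma(x)\in\{-1,0,1\}$. There are at most $(3T)^{OA}\le e^{LOA}$ choices. Apply (2) to the independent variables $\varsigma(x)(f_{t(x)}(y_{x,i})-P_xf_{t(x)})$, over all $x$ and $i\le N$, with $\lambda=\theta/\eta$ and $z=4LOAR/\eta$. The maximizing choice gives (6).
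- For (7), (2) with $z=L$ gives $\hat r_{x,N}-\bar r(x)\le\theta+L/(\theta N)$ and $\sum_{t\le n}(\bar r(x_t)-r_t)\le\theta n+L/\theta$. Also $\sum_t1/N_t\le LOA$, because at most $N$ steps have $(x_t,N_t)=(x,N)$.

The union bound costs at most $5L^3e^{-2L}+(LOA+1)e^{-L}\le e^{-L/2}$. The rest of the proof is deterministic on this event, so $f$ may now depend on the entire run.

**Step 3: Decomposition of the path.** Fix $n$ as in the theorem, with $m\le L^2/\epsilon$ interruptions. Sums over $t$ now run over $t\le n$. Let $\bar k=\lceil\log_2n\rceil$, and set
$$U^k_t=W_{\min\{n,\,2^k\lceil t/2^k\rceil\}},\qquad G^k_t=U^{k+1}_t-U^k_t\quad(k<\bar k),\qquad G^{\bar k}_t=W_n.$$
Then $U^0_t=W_t$ and $U^k_t=G^{\bar k}_t-\sum_{k\le j<\bar k}G^j_t$.

Each $G^k$ is nonnegative and constant on $k$-blocks. Its values on different blocks are increments of $W$ over disjoint time intervals. So, at each state, these values sum to at most $R$.

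On the grid $\eta_0\mathbb Z$, $\sigma_\eta(z)>0$ requires $z\ge\eta$. Hence $\sigma_\eta(G^k)\in\mathcal F_{k,\eta}$, after extending it constantly on the last block and by zero afterwards. Define
$$\mathcal E=\sum_{k,\eta}\frac1\eta\sum_t\mathbb V_t(\sigma_\eta(G^k_t)),\qquad Z=\theta\mathcal E+\frac{L^3OAR}\theta .$$

Cut $[1,n]$ at the ends of the $k$-blocks and at the interruptions. On each piece, the sum of $\phi(G_t^k(y_t))-\phi(G_t^k(o_t))$ telescopes. Its absolute value is at most the maximum of $G^k$ on that block. The last pieces of the blocks contribute at most $OR$ in total, and the others at most $mR$. Together with (4) and (5), this gives, for each $\phi\in\Phi$,
$$\sum_k\Big|\sum_t\big(P_{x_t}\phi(G^k_t)-\phi(G^k_t(o_t))\big)\Big|\lesssim Z.\tag{8}$$

Next define
$$e_t=\sum_k\ \sum_{N\ge N_t}|(\hat P_{x_t,N}-P_{x_t})G^k_t|,$$
where $N$ ranges over powers of two up to $T$. For fixed $x$ and $N$, fewer than $2N$ steps have $x_t=x$ and $N_t\le N$. Write $G^k=\sum_\eta\sigma_\eta(G^k)$, apply (6), and sum over $k,\eta,N$. This proves the first inequality in
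$$\sum_te_t\lesssim LZ,\qquad |(\hat P_{x_t,N}-P_{x_t})U^k_t|\le e_t\quad\text{for all $k$ and $N\ge N_t$}.\tag{9}$$
The second follows from the expression of $U^k_t$ in terms of the $G^j_t$.

**Step 4: Control of the drifts.** Let $\Delta^k_t=P_{x_t}U^k_t-U^k_t(o_t)$. Taking $\phi$ to be the identity in (8) gives $|\sum_t\Delta^k_t|\lesssim Z$ for every $k$.

The chase is greedy, so $W_t(o_t)=Q_t(x_t)$. The update rule and (9) give
$$g-\hat r_t+\Delta^0_t\le s_t:=e_t+\frac\beta{N_t}+\big(Q_{t+1}(x_t)-Q_t(x_t)\big)+\eta_0.\tag{10}$$
Moreover,
$$\sum_ts_t\le\sum_te_t+\beta LOA+OA(R+4)+1\lesssim LZ.$$
By (10), $(\Delta_t^0)_+\le2+s_t$. Since the signed sum is also controlled, $\sum_t|\Delta^0_t|\lesssim n+LZ$.

For general $k$, write $U^k_t=W_u$ with $u\ge t$, and note that $W_u(o_t)\le Q_u(x_t)$. There are two cases.

- If $Q_u(x_t)=Q_t(x_t)$, then $\Delta^k_t\ge P_{x_t}W_u-W_t(o_t)\ge\Delta^0_t$.
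- Otherwise $Q_u(x_t)$ was assigned at a step $t'\in[t,u)$, with $N_{t'}\ge N_t$. By monotonicity and (9),
$$Q_u(x_t)\le4+\hat P_{x_t,N_{t'}}W_u\le4+P_{x_t}W_u+e_t,$$
so $\Delta^k_t\ge-4-e_t$.

Thus $(\Delta^k_t)_-\le|\Delta^0_t|+4+e_t$. Using the signed sum again, $\sum_t|\Delta^k_t|\lesssim n+LZ$. The drift of $G^k_t$ is $\Delta^{k+1}_t-\Delta^k_t$ for $k<\bar k$ and $\Delta^{\bar k}_t$ for $k=\bar k$. Hence, for every $k$,
$$\sum_t|P_{x_t}G^k_t-G^k_t(o_t)|\lesssim n+LZ.\tag{11}$$

**Step 5: From drift to variance.** Since $\sigma_\eta$ is nondecreasing and 1-Lipschitz,
$$\phi_\eta(z')-\phi_\eta(z)-\phi_\eta'(z)(z'-z)=\frac1\eta\int_z^{z'}(\sigma_\eta(s)-\sigma_\eta(z))\,ds\ge\frac{(\sigma_\eta(z')-\sigma_\eta(z))^2}{2\eta}.$$
Take $z=G^k_t(o_t)$ and $z'=G^k_t(y)$, and average over $y\sim P_{x_t}$. As $0\le\phi_\eta'\le1$,
$$\frac{\mathbb V_t(\sigma_\eta(G^k_t))}{2\eta}\le P_{x_t}\phi_\eta(G^k_t)-\phi_\eta(G^k_t(o_t))+|P_{x_t}G^k_t-G^k_t(o_t)|.$$
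Sum over $t,k,\eta$ and use (8) and (11). This yields $\mathcal E\le\gamma_2L^2(n+LZ)$ for an absolute constant $\gamma_2$.

**Step 6: Conclusion.** Substituting into the definition of $Z$ gives
$$LZ\le\frac{\gamma_2\epsilon}{\gamma_1}(n+LZ)+\frac{\gamma_1L^7OAR}\epsilon.$$
For $\gamma_1\ge2\gamma_2$, it follows that $LZ\le2\gamma_2\epsilon n/\gamma_1+2\gamma_1L^7OAR/\epsilon$. By (10) and (7),
$$\sum_t(g-r_t)\le\sum_ts_t-\sum_t\Delta^0_t+\sum_t(\hat r_t-r_t)\lesssim LZ+\theta n.$$
A large enough $\gamma_1$ makes the coefficient of $n$ at most $\epsilon$. This proves the theorem. ∎

## Appendix C. Derivation of the false-alarm guarantee

### C.1 The schedule and the good event

Phase lengths grow by a factor of four, so an epoch has at most $\log_2(4T)\le L/16$ phases. Each of $R'$ and $\epsilon$ takes at most $L/16$ values in a phase.

Condition on the past at the start of a phase, before its marks are drawn. For each $\ell$ with $\rho_\ell\ge g+4\alpha$, let $R'_\ell=\min\{R,\bar D_\ell\}$, and let $\epsilon_\ell$ be the power of two with
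$$4\epsilon_\ell\le\rho_\ell-g<8\epsilon_\ell.$$
Then $(R'_\ell,\epsilon_\ell)$ is a type. Call a slot *critical* if, for one of these $\ell$, it has this type and lies in $I_\ell$. By exogeneity, the critical slots are fixed under our conditioning.

**Lemma 11 (Schedule).** With probability at least $1-e^{-L/2}$, every type satisfies the following.

- (a) At most $2L\epsilon/\alpha$ of its slots are marked.
- (b) If it has at least $\lceil2L/q\rceil$ critical slots, one of the first $\lceil2L/q\rceil$ is kept.

The lemma concerns the planned phase. It involves no conditioning on when a restart occurs.

*Proof.* The number of marks of a type is binomial with mean $\mu=\epsilon/\alpha\ge1$. So (a) fails with probability at most $e^{(e-1)\mu-2L\mu}\le e^{-L}$.

For (b), summing over all types gives
$$\sum q\le\frac1L,\qquad \nu:=\sum\frac qd\le\frac L{8\alpha B}=\frac\alpha{32CR}.$$
For a given slot, Markov's inequality bounds the failure probabilities of conditions (i), (ii) and (iii) by $1/L+b\nu$, $2/L$ and $\epsilon d\nu$. Their sum is at most $3/L+1/16\le1/2$. So the slot is kept with probability at least $q/2$.

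For distinct slots of one type, these events depend on disjoint sets of marks. Hence (b) fails with probability at most $(1-q/2)^{2L/q}\le e^{-L}$. A union bound over the types finishes the proof. ∎

The *good event* is the intersection of the following events:

- Lemma 1, Theorem 2 and Lemma 9, for every chase that takes a step;
- Lemma 9 with accuracy $\alpha$, and Lemma 11, for every phase;
- Lemma 10.

Lemma 1, Theorem 2 and Lemma 9 are applied within the segment where the chase or phase starts. There are at most $T$ such chases and at most $T$ phases. So the good event has probability at least $1-6Te^{-L/2}\ge1-\delta$. We work on it through Appendix E.

### C.2 Outcomes of an audit

**Lemma 12.** An audit of type $(R',\epsilon)$ that starts in $I_\ell$ satisfies the following during $I_\ell$.

- (a) If $R'\ge9D_\ell$, it is not inconclusive.
- (b) If $g+4\epsilon\le\rho_\ell$, it does not pass.
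- (c) If $g\ge\rho_\ell$, it raises no alarm, and the running sum of $\rho_\ell-r_t$ over its steps is at most $3L\Gamma R'/\epsilon$.

*Proof.* Every interruption begins with the start of a kept slot of an earlier type. So the first stage is uninterrupted, and the second has at most $1/\epsilon$ interruptions.

(a) By Lemma 1(b), no chase overflows. A first-stage chase that takes $n$ steps has $3n\le n+\Gamma R'$ by Theorem 2. The $b=2L\Gamma R'$ steps are therefore shared by at least $4L$ chases. All of them, except possibly the last, are refuted.

(b) This is Lemma 1(a).

(c) Suppose an alarm is raised during $I_\ell$. A refuted chase has acted in every state, so the first stage contains $2L$ disjoint tours. Lemma 10 gives $H\le3b=6L\Gamma R'$.

The second-stage chase has taken $n\ge d/2-b\ge d/4$ steps. By Theorem 2 and Lemma 9,
$$3\epsilon n\le\sum(g+3\epsilon-r_t)+\sum(r_t-\rho)\le2\epsilon n+\frac{\Gamma R'+22HL}\epsilon.$$
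Hence $n\le133L^2\Gamma R'/\epsilon^2<d/4$, a contradiction.

For the running sum, the first stage contributes at most $b$. The second contributes at most $\Gamma R'/\epsilon$ by Theorem 2, because its target is at least $\rho+3\epsilon$. ∎

### C.3 Proof of Theorem 3

All statements here concern times in $I_\ell$. We show by induction that each phase starts with
$$\rho\le g\le\rho+12\alpha$$
and triggers no restart. The inequalities hold in the first phase, where $g=\alpha=1$.

**Step 1: The audits.** By Lemma 12(a,c), no audit triggers a restart. By Lemmas 11(a) and 12(c), the sum of $\rho-r_t$ over all audit steps of the phase is at all times at most
$$\sum_{(R',\epsilon)}\frac{2L\epsilon}\alpha\cdot\frac{3L\Gamma R'}\epsilon\le\frac{L^3\Gamma R}\alpha.$$

**Step 2: The main learner.** By Lemma 1, a main chase with target at most $\rho-\alpha$ never stops. So at most $13$ main chases are used, and all have target at least $\rho-2\alpha$. By Lemma 11(a), each is interrupted at most $L^2/\alpha$ times.

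Apply Theorem 2 to each main chase, and recall that $\alpha B=2^{12}L^3\Gamma R/\alpha$. Over every initial part of the phase,
$$\sum(\rho-r_t)\le3\alpha B+\frac{(13+L^3)\Gamma R}\alpha\le4\alpha B.\tag{12}$$
Thus $\sum(g-r_t)\le16\alpha B$, and the third restart condition does not occur either.

**Step 3: The next reference.** Suppose the phase is completed. Then (12) gives $\hat\rho\ge\rho-4\alpha$. Lemma 9, with $H\le R$, gives $\hat\rho\le\rho+2\alpha$. The next reference lies in $[\rho,\rho+6\alpha]$, which is the induction hypothesis for accuracy $\alpha/2$. ∎

## Appendix D. Derivation of the detection cost

*Proof of Theorem 4.* Segments with $\rho_\ell<g+4\alpha$ contribute at most $4\alpha B$ in total. For the others we use the critical slots of Appendix C.1.

**Step 1: A kept critical slot forces a restart.** Its audit cannot pass, by Lemma 12(b). If $R'_\ell=R$, both remaining outcomes trigger a restart. Otherwise $R'_\ell=\bar D_\ell$, and Lemma 12(a) leaves only an alarm. In either case the epoch ends no later than the last step of the slot.

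**Step 2: Complete slots.** By Step 1 and Lemma 11(b), $\mathcal P$ contains at most $\lceil2L/q\rceil\le3L/q$ critical slots of each type. Each contributes at most $8\epsilon d$. So a type contributes at most $24L\epsilon d/q=24L\alpha B$.

There are at most $(L/16)^2$ types. Including the initial $4\alpha B$, the total so far is at most $L^3\alpha B$.

**Step 3: Incomplete slots.** In the interval $\mathcal P\cap I_\ell$, fewer than $2d$ steps lie outside the complete slots of type $(R'_\ell,\epsilon_\ell)$, where $d=CR'_\ell/\epsilon_\ell^2$. These steps contribute at most
$$8\epsilon_\ell\min\{2d,|\mathcal P\cap I_\ell|\}\le8\epsilon_\ell\sqrt{2d\,|\mathcal P\cap I_\ell|}\le12\sqrt{CR'_\ell|\mathcal P\cap I_\ell|}.$$
Summing over $\ell$ proves the theorem. ∎

## Appendix E. `R-CHASE` Analysis

### E.1 Regret of one epoch

The third restart condition ensures that $\sum_{t\in\mathcal P}(g-r_t)\le16\alpha B+1$ in every phase. Adding Theorem 4 bounds the regret of the phase.

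Let $E_j$ be the set of steps of epoch $j$. Its first phase has regret at most $\min\{|E_j|,4LCR_j\}\le\sqrt{4LCR_j|E_j|}$. Every later phase has $B\le4|E_j|$, because the preceding phase was completed. The quantity $\alpha B=\sqrt{4LCR_jB}$ doubles from one phase to the next.

Sum this geometric series, and apply Cauchy–Schwarz over the at most $L$ phases to the second term of Theorem 4. We obtain
$$\sum_{t\in E_j}(\rho^\star(t)-r_t)\lesssim L^3\sqrt{LCR_j|E_j|}+\sum_\ell\sqrt{LC\min\{R_j,\bar D_\ell\}\,|E_j\cap I_\ell|}.\tag{13}$$

### E.2 Sum of the guesses

The epochs that start in $I_\ell$ have consecutive indices. By Theorem 3, one whose index is divisible by $\bar D_\ell$ must be the last of them. So there are at most $\bar D_\ell$ such epochs, and the total number of epochs is
$$J\le\sum_\ell\bar D_\ell\le18D_\Sigma.$$
The guess $2^i$ occurs at most $J/2^i$ times, and $J\le T$. Therefore $\sum_jR_j\le LJ\lesssim LD_\Sigma$.

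Each nonempty intersection $E_j\cap I_\ell$ begins at the start of $E_j$ or at the start of $I_\ell$. Charging it to that epoch or segment gives
$$\sum_{(j,\ell):\,E_j\cap I_\ell\ne\emptyset}\min\{R_j,\bar D_\ell\}\le\sum_jR_j+\sum_\ell\bar D_\ell\lesssim LD_\Sigma.$$

### E.3 Total Regret Bound

Sum (13) over $j$ and apply Cauchy–Schwarz to both terms. Since $C\lesssim L^9OA$,
$$\mathfrak R(T)\lesssim L^4\sqrt{CTD_\Sigma}\lesssim L^{17/2}\sqrt{OATD_\Sigma}.$$
This proves Theorem 5. ∎

## Appendix F. Derivation of the lower bounds

*Proof of Proposition 7.* We use Theorem 5 of Jaksch et al. (2010). Let $O,A\ge10$, $D\ge20\log_AO$ and $n\ge DOA$ be integers. For every algorithm there is an MDP with $O$ states, $A$ actions and diameter $D$ on which, from every initial state, the expected $n$-step regret is at least $0.015\sqrt{DOAn}$.

Choose segment lengths that sum to $T$ and satisfy
$$|I_\ell|\ge\lfloor TD_\ell/D_\Sigma\rfloor\ge\max\{D_\ell OA,\ TD_\ell/(2D_\Sigma)\}.$$
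Suppose $M_0,\dots,M_{\ell-1}$ have been chosen. Define a learner for stationary MDPs as follows. From initial state $o$, it simulates the given algorithm up to time $c_\ell$, conditionally on $o_{c_\ell}=o$, and then continues as that algorithm would. Let $M_\ell$ be the hard MDP for this learner and the horizon $|I_\ell|$.

The total expected regret is at least
$$0.015\sum_\ell D_\ell\sqrt{\frac{OAT}{2D_\Sigma}}\ge0.01\sqrt{OATD_\Sigma}.\qquad∎$$

*Proof of Proposition 8.* The states are $0$ and $1$, the initial state is $0$, and the actions are *stay* and *move*.

- In state $0$, *stay* pays $1/2$ and keeps the state. *Move* pays $0$ and leads to state $1$ with probability $1/D$.
- In state $1$, *move* pays $0$ and leads to state $0$. *Stay* keeps the state, and pays $0$ in $M$ and $1$ in $M'$.

The gains are $1/2$ and $1$, and the bias spans are $1/2$ and $D$. In both MDPs every step has nonnegative regret.

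In $M$, each step other than staying in state $0$ costs $1/2$. So the expected time spent in state $1$ is at most $2X$, and the expected number of entries into it is at most $2X/D$.

Let $u=\lfloor DT/(16X)\rfloor$, so that $1\le u\le T/16$. Draw $c$ uniformly from $\{2,\dots,T/2+1\}$. Under $M$, the probability that state $1$ is occupied at some time in $[c,c+u)$ is at most
$$\frac{4X}T+\frac{2X}D\cdot\frac{2u}T\le\frac12.$$
Fix a value of $c$ for which this probability is at most $1/2$, and switch to $M'$ at time $c$. The two MDPs agree in state $0$. So, with probability at least $1/2$, the agent spends all of $[c,c+u)$ there and loses at least $u/2$. Its expected regret is at least $u/4\ge DT/(128X)$. ∎
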